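# Stability of Null-Space-Based Control and the Price of Task Priority – With Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when separately designed control tasks remain stable after they are ranked and combined. For the null-space-based behavioral (NSB) algorithm with any number of levels, we find a necessary and sufficient condition on the gains for local exponential convergence of all independent regulation tasks. We find a second such condition for boundedness under arbitrary switching of compatible linear tasks. Its strict form gives global convergence for compatible convex tasks. We then consider all memoryless priority laws that are linear in the task errors, respond to every independent task, and have uniformly bounded overshoot. For a fixed number $k\ge3$ of levels, the least gain that keeps the interference of lower tasks with higher ones below $\delta$ has order exactly $\delta^{-(k-2)}$. Strict priority is thus impossible at finite gain in this class. We apply the convergence results to formation path following of underactuated underwater vehicles.

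## I. Introduction

A fleet of autonomous underwater vehicles (AUVs) must do several things at once, and some matter more than others. Matouš, Pettersen and Paliotta [1] rank collision avoidance (COLAV) above formation keeping, and formation keeping above path following. They combine these tasks with the NSB algorithm [2], whose appeal is that each task can be designed on its own. Their analysis concerns the path-following task, a common translation that the other two tasks never obstruct. Later papers prove stability of singularity-free [3] and distributed [4] versions. The principle behind the design raises a broader question: when is a ranked combination stable if the tasks do interact and, like COLAV, come and go?

There are three classical ways to combine ranked tasks. The *exact* method [5] enforces strict priority, but commands unbounded velocities as the tasks approach linear dependence. The *augmented projection* [6], [7] keeps both strict priority and bounded velocities. The *successive projection*, used in [1] and called the NSB algorithm here, also has bounded velocities, but fully protects only the highest task. Regularized schemes [8] and soft hierarchies [9] give up some priority in exchange for smooth task transitions.

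The closest stability results are sufficient conditions that depend on the task geometry. Antonelli [10] uses independence and orthogonality of the Jacobians together with bounds on the gains, and [11] extends this approach to set-based tasks. In [12], locally stabilizing gains are computed online by semidefinite programming. Existence and convergence of trajectories are studied in [13], and time-scheduled changes of a soft hierarchy in [9]. It is also observed in [9] that the scales in that scheme grow geometrically along the hierarchy. To our knowledge, neither an exact geometry-independent gain condition nor a lower bound over all designs has been given.

This paper provides both. First, we show that one tridiagonal matrix, built from the gains alone, decides whether the NSB algorithm is locally stable for all independent regulation tasks (Theorem 1). With three levels and scalar gains, the condition is $\lambda_3\le4\lambda_2$. Boundedness under switching of compatible linear tasks is equivalent to $\lambda_2/\lambda_1+\lambda_3/\lambda_2\le4$. For any number of levels, scalar gains ordered like the priorities always work. They also give global convergence for finitely many compatible convex tasks, without independence or dwell-time assumptions (Theorem 2).

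Second, we show that the imperfect priority of this algorithm cannot be repaired for free (Theorem 3). Among responsive, memoryless linear laws with at least three levels, strict priority, bounded gain and bounded overshoot are incompatible. Each classical method gives up one of the three. We determine the exact order of the trade-off and construct a law that attains it. As a consequence, the augmented projection diverges under some periodic switching of compatible tasks, however its scalar gains are chosen.

Sections II and III present the models and the objectives. Section IV defines the control laws, and Section V analyzes them. Section VI concludes the paper, and the Appendix proves the lemmas.

## II. Model

Norms are Euclidean or spectral. We write $\Pi_K$ for the projection onto a closed convex set $K$, and $J^\dagger$ for the Moore–Penrose pseudoinverse.

### A. Task Model

At the guidance level, the configuration $x\in\mathbb R^N$ obeys $\dot x=\mathbf v$, where $\mathbf v$ is the commanded velocity. There are $k$ priority levels, and level 1 is the highest. An ordered list of tasks is a *stack*.

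An *equality task* is a $C^2$ error function $\tilde\sigma_j:\mathbb R^N\to\mathbb R^{m_j}$ that should be regulated to zero. Its Jacobian $J_j$ has full row rank. The task is *linear* if $\tilde\sigma_j=J_jx$. Any compatible affine tasks take this form after a shift of the origin. Tasks are *independent* at a point if their stacked Jacobian has full row rank there.

A *convex task* is a nonempty closed convex set $K_j$ that $x$ should reach. An unused level is represented by $K_j=\mathbb R^N$.

### B. Vehicle Model

The vehicle model is needed only for Theorem 4. Each AUV has position $p$, attitude $R\in SO(3)$, and velocities $u_r,v_r,w_r$ relative to an unknown constant current $V_c$:

$$
\begin{aligned}
\dot p&=R\,[u_r,v_r,w_r]^T+V_c, &\dot R&=R\,[\omega]_\times,\quad \omega=[\varpi,q,r]^T,\\
\dot v_r&=X_v(u_r)\,r+Y_v(u_r)\,v_r, &\dot w_r&=X_w(u_r)\,q+Y_w(u_r)\,w_r+G(R).
\end{aligned}\tag{1}
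$$

The functions $X_v,Y_v,X_w,Y_w,G$ are smooth and known.

**Assumption 1.** The accelerations $\dot u_r,\dot q,\dot r$ can be assigned freely. The roll rate $\varpi$ is a locally bounded measurable function of time. The pose, the relative velocities and $\omega$ are measured.

*Remark:* The model of [1], written in relative velocities, is (1) with $\varpi=-r\tan\theta$, as long as the pitch angle satisfies $|\theta|<\pi/2$.

## III. Control Objectives

The first objective is to choose the NSB gains without knowing the task geometry. The second is to find out how much priority any design can offer. We formulate the latter for scalar tasks.

Let $N\ge k$. Consider stacks of $m\le k$ tasks with errors $e_j=a_j^Tx$, where $a_1,\dots,a_m$ are linearly independent unit vectors. Let $J_{[i]}$ be the matrix with rows $a_1^T,\dots,a_i^T$, and let $e_{[i]}=[e_1,\dots,e_i]^T$. A *linear priority law* assigns to every such stack a matrix $F(J_{[m]})\in\mathbb R^{N\times m}$ and commands

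$$\mathbf v=-F(J_{[m]})\,e_{[m]}.$$

The dependence of $F$ on the stack is arbitrary and need not be continuous. The *gain* of the law is $\Gamma=\sup\|F\|$, taken over all stacks. It is the largest speed commanded per unit of task error.

We ask that the following hold for every stack.

**(P1) Interference at most $\delta$.** The tasks below level $i$ have little effect on the rate of task $i$:

$$\big|a_i^T\big(F(J_{[m]})e_{[m]}-F(J_{[i]})e_{[i]}\big)\big|\le\delta\,\|e_{[m]}\|\qquad\text{for all } i<m,\ e_{[m]}\in\mathbb R^m.$$

The case $\delta=0$ is *strict priority*.

**(P2) Responsiveness.** The last column of $F(J_{[m]})$ has norm at least $s^2/2$, where $s$ is the distance from $a_m$ to $\operatorname{span}(a_1,\dots,a_{m-1})$.

**(P3) Overshoot at most $B$.** With $A=F(J_{[m]})J_{[m]}$, we have $\|e^{-tA}\|\le B$ for all $t\ge0$.

Property (P2) fixes the time unit and excludes laws that obtain priority by ignoring a task. It still allows a task to fade out as it becomes dependent on the higher ones. Property (P3) is necessary for uniform stability under switching between stacks.

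With unit task gains, the classical methods all satisfy (P2) and compare as follows. The overshoot entries in the last two rows follow from Theorem 3 and Lemma 1.

| Method | Strict priority | Gain | Overshoot |
|---|---|---|---|
| Exact, $F=J_{[m]}^\dagger$ | yes | $\infty$ | $1$ |
| Augmented, with columns $(I-J_{[j-1]}^\dagger J_{[j-1]})a_j$ | yes | $1$ | unbounded for $k\ge3$ |
| Successive (NSB) | level 1 only | $\le\sqrt k$ | $1$ |

## IV. Control System

### A. NSB Algorithm

Given symmetric positive definite gains $\Lambda_j$, set $\mathbf v_{k+1}=0$ and

$$\mathbf v_j=-J_j^\dagger\Lambda_j\tilde\sigma_j+(I-J_j^\dagger J_j)\,\mathbf v_{j+1},\qquad j=k,\dots,1.\tag{2}$$

The closed loop is $\dot x=\mathbf v_1(x)$. This is the composition rule of [1], [2] for $k$ regulation tasks.

For convex tasks and scalar gains $\lambda_j=1/\tau_j>0$, we use

$$\mathbf v_j=\lambda_j\big(\Pi_{K_j}(x+\tau_j\mathbf v_{j+1})-x\big),\qquad j=k,\dots,1.\tag{3}$$

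If $K_j=\ker J_j$, then (3) equals (2) with $\Lambda_j=\lambda_jI$. If $K_j$ is a half-space, then (3) is a control barrier function filter [14]. Such filters are applied in priority order in [15].

The maps (3) are globally Lipschitz in $x$, with a constant that depends only on the gains. Measurable switching among finitely many tasks therefore gives unique, forward complete solutions.

### B. A Law with Prescribed Interference

For $0<\delta\le1$, let $\mu_1=0$ and $\mu_j=(\delta/k)^{k-j}$ for $2\le j\le k$. Define the damped least-squares inverses [16] and the associated approximate projectors

$$D_j=J_{[j]}^T\big(J_{[j]}J_{[j]}^T+\mu_j^2I\big)^{-1},\qquad P_j=D_jJ_{[j]},\qquad P_0=0.$$

We propose the law

$$\mathbf v=-\sum_{j=1}^m(I-P_{j-1})\,D_j\,e_{[j]}.\tag{4}$$

Term $j$ acts on the errors of all the first $j$ tasks. This is what makes the stability estimate telescope.

### C. Formation Path Following

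Consider $n$ vehicles. Let $p_p(t)$ and $R_p(t)$ be the path point and the path-tangential frame, moved along the path on a common schedule. We assume that both are $C^2$, and that $\dot p_p$ and $\Omega=R_p^T\dot R_p$ are bounded. The desired formation is $p_f=(p_{f,1},\dots,p_{f,n})$, with $\sum_ip_{f,i}=0$.

Following [17], [18], we control the *hand positions* $h_i=p_i+\ell R_i[1,0,0]^T$, where $\ell>0$. Put $x_i=R_p^T(h_i-p_p)$ and $x=(x_1,\dots,x_n)$. We use the following tasks.

- **COLAV** is the set $K_1=\{x: n_{ij}^T(x_i-x_j)\ge d\text{ for all } i<j\}$. The fixed unit vectors $n_{ij}$ are chosen so that $p_f\in K_1$.
- **Formation keeping** consists of one task $\{x_i-x_j=p_{f,i}-p_{f,j}\}$ for each edge of a connected graph on the vehicles.
- **Path following** is the task $\{\sum_ix_i=0\}$.
- Finitely many further polyhedra containing $p_f$, such as corridor limits, may be added.

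COLAV always occupies level 1. The other tasks may be inserted, removed and reordered.

The hand velocity through the water is $\nu_i=R_i\zeta_i$, where $\zeta=[u_r,\ v_r+\ell r,\ w_r-\ell q]^T$. By Assumption 1, $\dot\nu_i$ can be assigned freely. Each vehicle runs the observer

$$\hat V_i=k_o(p_i-\hat p_i),\qquad \dot{\hat p}_i=R_i[u_{r,i},v_{r,i},w_{r,i}]^T+\hat V_i,\qquad \hat p_i(0)=p_i(0),$$

with $k_o>0$. For a constant $T_0>0$, define

$$s_i=-\Omega x_i+R_p^T(\nu_i+\hat V_i-\dot p_p),\qquad y_i=x_i+T_0s_i.$$

We evaluate (3) at the predicted configuration $y$, denote the $i$th block of the result by $\mathbf v_{1,i}(y)$, and set

$$\dot\nu_i=\ddot p_p+R_p\Big((\dot\Omega+\Omega^2)x_i+2\Omega s_i+\frac{\mathbf v_{1,i}(y)-s_i}{T_0}\Big).\tag{5}$$

## V. Closed-Loop Analysis

For scalar gains and vectors $z_i,\dots,z_k$, with $z_{k+1}=0$, define

$$\mathcal Q_i(z)=\sum_{j=i}^k\tau_j\,z_j^T(z_j-z_{j+1}).$$

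The matrix $Q_i$ of this form is symmetric and tridiagonal. Its diagonal entries are $\tau_i,\dots,\tau_k$, and its off-diagonal entries are $-\tau_i/2,\dots,-\tau_{k-1}/2$. The identity

$$2\mathcal Q_1(z)=\tau_1\|z_1\|^2+\sum_{j=2}^k(\tau_j-\tau_{j-1})\|z_j\|^2+\sum_{j=1}^k\tau_j\|z_j-z_{j+1}\|^2$$

shows that $Q_1\succ0$, and hence $Q_2\succ0$, whenever $\lambda_1\ge\dots\ge\lambda_k$.

The analysis rests on four lemmas, which are proved in the Appendix.

**Lemma 1.** *Consider (3) with arbitrary convex tasks. For any $x,x'$, let $\Delta_j=\mathbf v_j(x)-\mathbf v_j(x')$. Then, for each $i$,*

$$(x-x')^T\Delta_i\le-\mathcal Q_i(\Delta).\tag{6}$$

**Lemma 2.** *Fix $i\le k$. Suppose that some $\Lambda_j$ with $j\ge i$ is not a multiple of the identity, or that all of them are and $Q_i\not\succeq0$. Then, in some dimension, there are independent linear tasks at levels $i,\dots,k$ and a point $x$ such that (2) gives $x^T\mathbf v_i(x)>0$.*

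**Lemma 3.** *Suppose that $\|e^{-hA}\|>1$ for some $h>0$. Then there is a symmetric orthogonal matrix $U$ such that the system alternating between $\dot x=-Ax$ and $\dot x=-UAUx$ every $h$ time units has an exponentially growing solution.*

**Lemma 4.** *If $\|e^{-tA}\|\le B$ for all $t\ge0$, then for all vectors $f,z$ and all $t>0$,*

$$\|f\|\le B\|f-Az\|+tB\|Af\|+(1+B)\|z\|/t.\tag{7}$$

### A. The Exact Gain Condition

**Theorem 1.** *Fix $k\ge2$, the task dimensions $m_j$, and the gains $\Lambda_j$ in (2).*

*(a) The following are equivalent.*

- *For every $N$, every stack of equality tasks, and every point $x^*$ at which the tasks are satisfied and independent, the task errors converge exponentially to zero from all initial states near $x^*$.*
- *$\Lambda_j=\lambda_jI$ for all $j\ge2$, and $Q_2\succeq0$.*

*If the condition fails, some fixed stack of independent linear tasks has exponentially growing errors.*

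*(b) The following are equivalent.*

- *For every $N$ and all linear tasks with piecewise constant Jacobians, all solutions are bounded.*
- *$\Lambda_j=\lambda_jI$ for all $j\ge1$, and $Q_1\succeq0$.*

*If the condition fails, periodic switching between two stacks of independent linear tasks produces an exponentially growing solution.*

*Remark:* For $k=3$, Schur complements show that $Q_2\succeq0$ means $\lambda_3\le4\lambda_2$, and that $Q_1\succeq0$ means $\lambda_2/\lambda_1+\lambda_3/\lambda_2\le4$. The customary requirement that each $\Lambda_j$ be positive definite is insufficient even for two independent tasks. Particular stacks, such as orthogonal ones, may tolerate other gains.

*Proof.* **Sufficiency in (a).** Write $\mathbf v_1=-F(x)\tilde\sigma$, and let $J$ be the stacked Jacobian, so that $\dot{\tilde\sigma}=-JF\tilde\sigma$. We first show that $-JF$ is Hurwitz at $x^*$. For this purpose, we freeze the Jacobians and treat the tasks as linear.

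Suppose that $-JFe=\mu e$ for a complex vector $e\ne0$, with $\operatorname{Re}\mu\ge0$. Put $x=J^\dagger e$. By (2), the difference $\mathbf v_j-\mathbf v_{j+1}$ lies in the row space of $J_j$. Hence $\mathbf v_1(x)$ lies in the row space of $J$, and so $\mathbf v_1(x)=\mu x$.

The first block of the eigenvalue equation reads $-\Lambda_1e_1=\mu e_1$. Therefore $J_1x=e_1=0$ and $\bar x^T\mathbf v_1=\bar x^T\mathbf v_2$. Applying Lemma 1 at levels $2,\dots,k$ to the real and imaginary parts of $x$, with $x'=0$, gives

$$0\le\operatorname{Re}\mu\,\|x\|^2\le-\mathcal Q_2\big(\mathbf v(\operatorname{Re}x)\big)-\mathcal Q_2\big(\mathbf v(\operatorname{Im}x)\big).$$

Since $Q_2\succeq0$, both forms vanish.

Consider either of the two parts. Each coordinate of the sequence $(\mathbf v_2,\dots,\mathbf v_k)$ lies in $\ker Q_2$. This kernel has dimension at most one, because $Q_2$ is tridiagonal with nonzero off-diagonal entries. The differences $\mathbf v_j-\mathbf v_{j+1}$, $j\ge2$, are therefore all parallel. By independence, at most one of them is nonzero, say the one with index $l$. Then $0=\mathcal Q_2(\mathbf v)=\tau_l\|\mathbf v_l-\mathbf v_{l+1}\|^2$, so that one vanishes too.

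Thus $\mathbf v_j=0$ for all $j\ge2$. Since $J_j\mathbf v_j=-\lambda_jJ_jx$, we obtain $e=0$, a contradiction.

A quadratic Lyapunov function for $-JF$ at $x^*$ now gives exponential decay of $\tilde\sigma$ while $x$ stays in a neighborhood of $x^*$. In that neighborhood, $\|\dot x\|$ is bounded by a constant times $\|\tilde\sigma\|$. Solutions that start close enough to $x^*$ therefore never leave it.

**Necessity in (a).** Take the tasks and the point $x$ from Lemma 2 with $i=2$. Append a coordinate that these tasks do not use, and give $x$ the value 1 in it. Define

$$\mu=\frac{x^T\mathbf v_2}{\|x\|^2}>0,\qquad a=\mathbf v_2-\mu x.$$

Then $a^Tx=0$ and $a^T\mathbf v_2=\|a\|^2$. The new coordinate of $a$ is nonzero, so $a$ is independent of the other tasks.

Let $J_1$ consist of the row $a^T$ and of $m_1-1$ unit rows in further new coordinates, in which $x$ is zero. Then $J_1x=0$ and $\mathbf v_1(x)=\mathbf v_2-a=\mu x$. Every multiple of $e^{\mu t}x$ is thus a solution. The task error at $x$ is nonzero because $\mathbf v_1(x)\ne0$.

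**Part (b).** If the condition holds, Lemma 1 with $x'=0$ shows that $\|x\|$ never increases. If it fails, Lemma 2 with $i=1$ gives a closed loop $\dot x=-Ax$ in which the norm of some solution initially increases. Replacing every $J_j$ by $J_jU$ replaces $A$ by $UAU$, so Lemma 3 applies. ∎

### B. Global Convergence for Convex Tasks

For fixed convex tasks with $K_1$ bounded, set $L_1=K_1$ and

$$L_j=\arg\min_{x\in L_{j-1}}\operatorname{dist}(x,K_j).$$

These sets are nonempty, compact and convex. The set $L_k$ consists of the best compromises in the order of priority.

**Theorem 2.** *Consider (3) with $Q_1\succ0$.*

*(a) Let $\mathcal K$ be a finite family of convex tasks with nonempty intersection $K$. Let each $K_j(t)$ be an arbitrary measurable selection from $\mathcal K\cup\{\mathbb R^N\}$. Then every solution converges to a point that satisfies every task used for an infinite total time.*

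*Suppose in addition that the tasks are polyhedra, and that each is used for a time of at least $\vartheta>0$ in every interval of length $T$. Then $\operatorname{dist}(x,K)$ converges to zero globally and exponentially, uniformly in the initial time.*

*(b) Let the tasks be fixed and possibly conflicting, with $K_1$ bounded. Then every solution converges to a point of $K_1$. Moreover, for every $\varepsilon>0$ there are gains $\lambda_1\ge\dots\ge\lambda_k$, depending on the tasks, for which all limits lie within $\varepsilon$ of $L_k$.*

*Proof.* Let $\beta>0$ be the least eigenvalue of $Q_1$, and let $W^2=\sum_j\|\mathbf v_j\|^2$.

**(a)** If $x'$ satisfies all the tasks currently in use, then $\mathbf v_j(x')=0$ for all $j$. Also, $x+\tau_j\mathbf v_j\in K_j$. With Lemma 1, these facts give

$$\frac{d}{dt}\|x-x'\|^2\le-2\beta W^2,\qquad \operatorname{dist}(x,K_j(t))\le\tau_{\max}W.\tag{8}$$

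Taking $x'\in K$ shows that $x$ is bounded and that $\int_0^\infty W^2dt<\infty$.

Let $x_\infty$ be a cluster point. Choose $\rho>0$ such that every task missing $x_\infty$ is at distance at least $2\rho$ from it. Call a time *bad* if such a task is in use.

Suppose that $\|x-x_\infty\|\le\rho$. At a bad time, $W\ge\rho/\tau_{\max}$, so $\|\dot x\|\le W\le\tau_{\max}W^2/\rho$. At any other time, (8) applies with $x'=x_\infty$. Hence, almost everywhere while $\|x-x_\infty\|\le\rho$,

$$\frac d{dt}\|x-x_\infty\|\le\frac{\tau_{\max}}{\rho}W^2 .$$

The right-hand side is integrable, and $x$ comes arbitrarily close to $x_\infty$ at arbitrarily late times. Therefore $x\to x_\infty$. At all late bad times we have $W\ge\rho/\tau_{\max}$, so the bad times have finite measure. This proves the first claim.

For the second claim, let $E=\int_t^{t+T}W^2$. During this interval, $x$ moves by at most $\sqrt{TE}$. Each task is in use at some time at which $W^2\le E/\vartheta$. By (8), $x(t)$ is within $(\sqrt T+\tau_{\max}/\sqrt\vartheta)\sqrt E$ of every task.

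Hoffman's bound [19] states that the distance to a nonempty intersection of finitely many polyhedra is at most a constant times the largest distance to one of them. Thus $\operatorname{dist}(x(t),K)^2\le cE$ for a constant $c>2\beta$. Using (8) with $x'=\Pi_Kx(t)$, we get

$$\operatorname{dist}(x(t+T),K)^2\le(1-2\beta/c)\operatorname{dist}(x(t),K)^2.$$

This distance is also nonincreasing, so the claim follows.

**(b)** The continuous map $x\mapsto x+\tau_1\mathbf v_1(x)$ takes values in $K_1$. By Brouwer's theorem, there is an equilibrium. For every equilibrium $x'$, Lemma 1 gives

$$\frac d{dt}\|x-x'\|^2\le-2\beta\|\mathbf v_1(x)\|^2.$$

Hence $x$ is bounded, and one of its cluster points is an equilibrium. The distance to that point is nonincreasing, so $x$ converges to it.

By (3), a point $x$ is an equilibrium if and only if

$$x\in K_1\quad\text{and}\quad\mathbf v_2(x)^T(x'-x)\le0\ \text{ for all }x'\in K_1.\tag{9}$$

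This condition does not involve $\lambda_1$. We show by induction on $k$ that suitable ordered gains place all equilibria within $\varepsilon$ of $L_k$. The case $k=1$ is immediate.

For $k\ge2$, apply the induction hypothesis with $\varepsilon/2$ to the shorter stack $(L_2,K_3,\dots,K_k)$, which has the same set of best compromises. This fixes $\lambda_3,\dots,\lambda_k$, and hence the map $\mathbf v_3$. In the original stack, take $\lambda_1=\lambda_2=\lambda$.

Let $g$ be the point of least norm in the closed convex set $K_2-K_1$. Then $L_2=K_1\cap(K_2-g)$. Let $x$ be an equilibrium, and put $z=\mathbf v_2/\lambda$. Since $x+z\in K_2$, we have $z\in K_2-K_1$, and therefore $g^T(z-g)\ge0$.

For $x'\in L_2$, the projection at level 2 gives $(\mathbf v_3-\mathbf v_2)^T(x'+g-x-z)\le0$. Together with (9), this yields

$$\mathbf v_3^T(x'-x)\le(\mathbf v_3-\lambda z)^T(z-g)\le\|\mathbf v_3\|\,\|z-g\|-\lambda\|z-g\|^2.$$

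The map $\mathbf v_3$ is bounded on $K_1$, independently of $\lambda$. Hence $z\to g$ as $\lambda\to\infty$. Every limit $x_\infty$ of equilibria then lies in $L_2$ and satisfies $\mathbf v_3(x_\infty)^T(x'-x_\infty)\le0$ for all $x'\in L_2$. By (9), it is an equilibrium of the shorter stack. Since $K_1$ is compact, every sufficiently large $\lambda$ has the required property. ∎

*Remark:* Once Lemma 1 is available, the convergence arguments follow the Fejér monotonicity method used for projection algorithms [20].

### C. The Price of Priority

**Theorem 3.** *Let $N\ge k\ge3$ and $B\ge1$.*

*(a) There is a constant $c(k,B)>0$ such that every linear priority law satisfying (P1)–(P3) with $0<\delta\le1$ has*

$$\Gamma\ge c(k,B)\,\delta^{-(k-2)}.$$

*Every linear priority law satisfying (P1)–(P3) with $\delta=0$ has $\Gamma=\infty$.*

*(b) For $0<\delta\le1$, the law (4) satisfies (P1)–(P3) with $B=1$, and*

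$$\Gamma\le2k^{k-2}\,\delta^{-(k-2)}.$$

*Under this law, the errors of every fixed stack converge exponentially, and $\|x\|$ is nonincreasing under arbitrary switching between stacks.*

*Remark:* The mechanism behind (a) is as follows. Two nearly parallel tasks deny two directions to the lower levels, while a law of moderate gain regulates only one of them. A third task must then be corrected obliquely, which causes overshoot. The proof repeats this effect at $k-2$ nested scales.

*Proof of (a).* Assume that $\Gamma<\infty$. By (P2) with $m=1$, we have $\Gamma\ge1/2$. All constants in $O(\cdot)$ below depend only on $k$ and $B$.

**Step 1: the stack.** Take orthonormal vectors $b_1,\dots,b_k$, and put

$$h=\frac1{4B},\qquad S=I+h\sum_{j=2}^{k-1}b_{j+1}b_j^T,\qquad u_j=S^{j-2}b_2\quad(2\le j\le k).$$

Then $Sb_1=b_1$ and $\|S-I\|=h$. The vector $u_j$ lies in $\operatorname{span}(b_2,\dots,b_j)$, and its coefficient on $b_j$ is $h^{j-2}$. Hence $u_2,\dots,u_k$ is a basis of $\operatorname{span}(b_2,\dots,b_k)$. Let $d_2,\dots,d_k$ be the dual basis in this subspace.

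For $\eta\in(0,1]$, define

$$\varepsilon_j=\eta^{k-j},\qquad a_1=b_1,\qquad a_j=\frac{b_1+\varepsilon_ju_j}{r_j}\quad(2\le j\le k),$$

where the normalizing factors satisfy $1\le r_j=O(1)$. These unit vectors are linearly independent.

Let $A_m=F(J_{[m]})J_{[m]}$ and $g_{m,j}=A_md_j$. For $j\le m$, the vector $g_{m,j}$ is $\varepsilon_j/r_j$ times the $j$th column of $F(J_{[m]})$. For $j>m$, it is zero. Consequently,

$$A_mf=\sum_{j=2}^m(u_j^Tf)\,g_{m,j}\qquad\text{whenever }b_1^Tf=0.\tag{10}$$

Set $\gamma=\Gamma\eta^{k-2}+\delta/\eta>0$. We claim that

$$\|g_{m,j}\|=O(\gamma)\qquad(2\le j\le m\le k).\tag{11}$$

We use induction on $m$ and, for fixed $m$, on $j$. For $j=2$, we have $\|g_{m,2}\|\le\Gamma\varepsilon_2\le\gamma$. Now let $3\le j\le m$, and write $g=g_{m,j}$.

**Step 2: priority restricts the direction of $g$.** Apply (P1) to the error vector $J_{[m]}d_j$, whose norm is at most $\varepsilon_j$. This gives

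$$|a_i^T(g-g_{i,j})|\le\delta\varepsilon_j\qquad(i<m).$$

For $i=1$, we get $|b_1^Tg|\le\delta\varepsilon_j$. The same argument for the shorter stacks gives $|b_1^Tg_{i,j}|\le\delta\varepsilon_j$. Since $\varepsilon_iu_i=r_ia_i-b_1$, it follows that

$$|u_i^T(g-g_{i,j})|\le(r_i+2)\,\delta\,\frac{\varepsilon_j}{\varepsilon_i}=O(\delta/\eta)\qquad(j-1\le i\le m-1).$$

By the induction on $m$, we have $\|g_{i,j}\|=O(\gamma)$. The inner products of $g$ with $b_1,u_{j-1},\dots,u_{m-1}$ are therefore all $O(\gamma)$. These vectors are linearly independent and do not depend on $\eta$. Hence there is a vector $g'$, orthogonal to all of them, with $\|g-g'\|=O(\gamma)$.

**Step 3: overshoot restricts the size of $g$.** Define $f$ by $S^Tf=g'$. Then $b_1^Tf=0$, and $u_{i+1}^Tf=u_i^Tg'=0$ for $j-1\le i\le m-1$. Only indices below $j$ remain in (10). By the induction on $j$,

$$\|A_mf\|\le C\gamma\|f\|$$

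for some constant $C=C(k,B)>0$. Moreover,

$$\|f-A_md_j\|=\|f-g\|\le h\|f\|+O(\gamma).$$

Apply Lemma 4 with $A=A_m$, $z=d_j$ and $t=1/(4BC\gamma)$. We obtain

$$\|f\|\le\tfrac14\|f\|+\tfrac14\|f\|+O(\gamma).$$

Thus $\|f\|=O(\gamma)$, and so $\|g\|=O(\gamma)$. This proves (11).

**Step 4: conclusion.** The vectors $a_1,\dots,a_{k-1}$ span the same space as $b_1,\dots,b_{k-1}$. The distance from $a_k$ to this space is $s=h^{k-2}/r_k$, which does not depend on $\eta$. By (P2), $\|g_{k,k}\|\ge s^2/(2r_k)$. Together with (11), this gives a constant $c_0=c_0(k,B)\in(0,1]$ such that

$$\Gamma\eta^{k-2}+\delta/\eta\ge c_0\qquad\text{for all }\eta\in(0,1].$$

If $\delta=0$, letting $\eta\to0$ contradicts $\Gamma<\infty$. If $0<\delta\le c_0/2$, the choice $\eta=2\delta/c_0$ gives

$$\Gamma\ge(c_0/2)^{k-1}\,\delta^{-(k-2)}.$$

If $\delta>c_0/2$, the same bound follows from $\Gamma\ge1/2$. ∎

*Proof of (b).* The singular value decomposition gives

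$$0\preceq P_j\preceq I,\qquad\|J_{[j]}(I-P_j)\|\le\frac{\mu_j}{2},\qquad\|D_1\|=1,\qquad\|D_j\|\le\frac1{2\mu_j}\quad(j\ge2).$$

**Gain.** Since $k/\delta\ge3$,

$$\Gamma\le1+\frac12\sum_{j=2}^k(k/\delta)^{k-j}\le2(k/\delta)^{k-2}.$$

**Interference.** Removing the levels below $i$ removes exactly the terms $j>i$ from (4). For these terms, $a_i^T$ is a row of $J_{[j-1]}$. The left-hand side of (P1) is therefore at most

$$\sum_{j=2}^m\frac{\mu_{j-1}}{4\mu_j}\,\|e_{[m]}\|\le\delta\,\|e_{[m]}\|.$$

**Responsiveness.** The case $m=1$ is clear. For $m\ge2$, let $H=J_{[m-1]}^TJ_{[m-1]}$ and $M=(H+\mu_m^2I)^{-1}$. The last column of $D_m$ is $(H+a_ma_m^T+\mu_m^2I)^{-1}a_m$. By the Sherman–Morrison formula, the last column of $F$ is

$$f_m=\frac{(I-P_{m-1})Ma_m}{1+a_m^TMa_m}.$$

The matrix $(I-P_{m-1})M$ is a positive semidefinite function of $H$, and it acts as $\mu_m^{-2}I$ on $\ker H$. The component of $a_m$ in $\ker H$ has norm $s$. Hence

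$$\|f_m\|\ge a_m^Tf_m\ge\frac{s^2\mu_m^{-2}}{1+\mu_m^{-2}}\ge\frac{s^2}{2}.$$

**Stability.** The closed-loop matrix is $A=\sum_j(I-P_{j-1})P_j$. Since $P_j\succeq P_j^2$,

$$x^TAx\ge\sum_{j=1}^m(P_jx)^T(P_jx-P_{j-1}x)=\frac12\|P_mx\|^2+\frac12\sum_{j=1}^m\|P_jx-P_{j-1}x\|^2.$$

Thus $\|x\|$ is nonincreasing for every stack. The matrix $A$ vanishes on $\ker J_{[m]}$ and maps into the row space of $J_{[m]}$, on which $P_m$ is positive definite. The component of $x$ in that row space therefore decays exponentially. ∎

**Corollary 1.** *Let $N\ge k\ge3$. Consider a linear priority law that satisfies (P1) and (P2) and does not depend on the choice of orthonormal coordinates, that is, $F(JU)=U^TF(J)$ for all orthogonal $U$. Suppose that either $\delta=0$ and $\Gamma<\infty$, or $0<\delta\le1$ and $\Gamma<c(k,1)\,\delta^{-(k-2)}$. Then periodic switching between two stacks of compatible tasks produces an exponentially growing solution.*

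*Proof.* By Theorem 3, (P3) with $B=1$ fails for some stack $J$. Apply Lemma 3, and use the stacks $J$ and $JU$. ∎

After a rescaling of time, the corollary applies to the augmented projection with any fixed positive gains on its levels. This is consistent with the results of [10], which concern one fixed stack.

### D. Formation Path Following

Let

$$U_f=\max_i\sup_t\Big\|\frac d{dt}(p_p+R_pp_{f,i})-V_c\Big\|$$

be the largest speed of a formation slot through the water.

**Theorem 4.** *Consider (1) and (5) under Assumption 1, with $Q_1\succ0$. Let the task switching be measurable, and let every task of Section IV-C be used for a time of at least $\vartheta>0$ in every interval of length $T$.*

*(a) From every initial vehicle state, the solution is forward complete and $x\to p_f$ exponentially. The hand positions thus attain the formation, and their barycenter converges to the path.*

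*(b) If $x(0),y(0)\in K_1$, then $\|h_i-h_j\|\ge d$ and $\|p_i-p_j\|\ge d-2\ell$ for all $t\ge0$ and $i\ne j$.*

*(c) Suppose that $Y_v<0$, $Y_w<0$ and $\ell>\max\{|X_v/Y_v|,\,|X_w/Y_w|\}$ for all $|u_r|\le U_f$. Then $u_r,v_r,w_r,q,r$ are bounded.*

*Proof.* All the observers have the same error, $V_c-\hat V_i=e^{-k_ot}V_c$. Put $\epsilon=e^{-k_ot}R_p^TV_c$. Differentiating and substituting (5) gives

$$\dot x_i=s_i+\epsilon,\qquad \dot s_i=\frac{\mathbf v_{1,i}(y)-s_i}{T_0}+(k_oI-\Omega)\epsilon.$$

Equivalently,

$$T_0\dot x_i=y_i-x_i+T_0\epsilon,\qquad\dot y_i=\mathbf v_{1,i}(y)+\epsilon',\tag{12}$$

where $\epsilon'=\epsilon+T_0(k_oI-\Omega)\epsilon$. Both perturbations decay exponentially and are the same for all vehicles.

By Lemma 1, the distance between $y$ and any unperturbed solution grows at a rate of at most $\sqrt n\|\epsilon'\|$. Comparison with the constant solution $p_f$ shows that $y$ is bounded. The intersection of the tasks is $\{p_f\}$. Comparing $y$ on $[t/2,t]$ with the unperturbed solution that starts at $y(t/2)$, and using Theorem 2(a), shows that $y\to p_f$ exponentially. By (12), $x\to p_f$ and $\dot x\to0$ exponentially.

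Since $\nu_i=\dot p_p-V_c+R_p(\dot x_i+\Omega x_i)$, the vector $\zeta_i$ is bounded and $\limsup\|\zeta_i\|\le U_f$. Dropping the vehicle index and eliminating $r$ and $q$ from (1), we get

$$\dot v_r=\Big(Y_v-\frac{X_v}{\ell}\Big)v_r+\frac{X_v}{\ell}\zeta^{(2)},\qquad\dot w_r=\Big(Y_w+\frac{X_w}{\ell}\Big)w_r-\frac{X_w}{\ell}\zeta^{(3)}+G,$$

where superscripts denote components. Since $u_r=\zeta^{(1)}$, these are linear equations with bounded coefficients and bounded inputs. They have no finite escape time, which completes the proof of (a).

Under the conditions in (c), continuity implies that the coefficients of $v_r$ and $w_r$ are eventually below a negative constant. Hence $v_r$ and $w_r$ are bounded, and so are $r$ and $q$.

For (b), let $\phi(x)=n_{ij}^T(x_i-x_j)-d$. The perturbations in (12) cancel in differences between vehicles. Since $y+\tau_1\mathbf v_1(y)\in K_1$,

$$\frac d{dt}\phi(y)\ge-\lambda_1\phi(y),\qquad T_0\frac d{dt}\phi(x)=\phi(y)-\phi(x).$$

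Both quantities therefore remain nonnegative. Finally, $\|h_i-h_j\|=\|x_i-x_j\|$ and $\|h_i-p_i\|=\ell$. ∎

*Remark:* Theorem 4 concerns the controller (5), not the line-of-sight controller of [1]. It controls hand positions, and it enforces neither actuator limits nor positive surge speed. Its collision guarantee requires separating planes that are valid both initially and in the desired formation.

## VI. Conclusions and Future Work

We have characterized the gains for which the NSB algorithm is locally stable for all independent regulation tasks, and those for which it is stable under switching of compatible linear tasks. Scalar gains ordered like the priorities satisfy both conditions, and they give global convergence for compatible convex tasks. For responsive, memoryless linear laws with bounded overshoot and a fixed number $k\ge3$ of levels, reducing the interference to $\delta$ costs a gain of order exactly $\delta^{-(k-2)}$.

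The constants in this trade-off depend on $k$, and their sharp growth is open. So is the question of whether laws with memory, or laws that are nonsmooth in the errors, can lower the exponent. The global results rely on convexity and do not address the deadlocks that distance-based collision constraints can create.

## Appendix: Lemmas from Section V

### A. Proof of Lemma 1

By (3), the point $x+\tau_j\mathbf v_j$ is the projection of $x+\tau_j\mathbf v_{j+1}$ onto $K_j$. Hence

$$(\mathbf v_{j+1}-\mathbf v_j)^T(z-x-\tau_j\mathbf v_j)\le0\qquad\text{for all }z\in K_j.$$

Take $z=x'+\tau_j\mathbf v_j(x')$, and add the inequality obtained by exchanging $x$ and $x'$. The result is

$$(\Delta_j-\Delta_{j+1})^T(x-x'+\tau_j\Delta_j)\le0.$$

Summing over $j=i,\dots,k$ gives (6). ∎

### B. Proof of Lemma 2

First, suppose that $\Lambda_l$ is not a multiple of the identity for some $l\ge i$. Choose $e$ such that $e$ and $\Lambda_le$ are linearly independent. Choose linearly independent $z,z'\in\mathbb R^{m_l}$ with $z^Tz'<0$, and an invertible matrix $M$ with $Mz=e$ and $Mz'=\Lambda_le$.

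Let each task act on its own block of coordinates, task $l$ through $M$ and the others through the identity. Let $x$ equal $z$ in block $l$ and zero elsewhere. Then $\mathbf v_i$ equals $-z'$ in block $l$ and zero elsewhere. Hence $x^T\mathbf v_i=-z^Tz'>0$.

Now, suppose that the gains are scalar and $Q_i\not\succeq0$. Then there are parallel vectors $z_i,\dots,z_k\in\mathbb R^{k-i+1}$ with $\mathcal Q_i(z)<0$. A small perturbation makes them linearly independent and preserves this inequality. The differences $a_j=z_j-z_{j+1}$ are then also linearly independent. We can thus choose $x$ such that

$$a_j^Tx=-\tau_j\,a_j^Tz_j,\qquad j=i,\dots,k.$$

Take $J_j=a_j^T$. If $\mathbf v_{j+1}=z_{j+1}$, then (2) gives

$$\mathbf v_j=z_{j+1}+a_j\frac{a_j^T(z_j-z_{j+1})}{\|a_j\|^2}=z_j.$$

By downward induction, $\mathbf v_j=z_j$ for all $j\ge i$. Therefore

$$x^T\mathbf v_i=\sum_{j=i}^ka_j^Tx=-\mathcal Q_i(z)>0.$$

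To reach the prescribed task dimensions, add $m_j-1$ unit rows to each $J_j$, in distinct new coordinates in which $x$ is zero. This preserves independence and does not change the velocities. ∎

### C. Proof of Lemma 3

Choose unit vectors $x,x'$ and a number $\alpha>1$ with $e^{-hA}x=\alpha x'$. Let $U$ be the reflection that exchanges $x$ and $x'$, or the identity if they coincide. Then

$$e^{-hUAU}e^{-hA}x=\alpha\,Ue^{-hA}Ux'=\alpha\,Ue^{-hA}x=\alpha^2x.$$

The solution that starts at $x$ is thus multiplied by $\alpha^2$ in every period. ∎

### D. Proof of Lemma 4

The resolvent

$$Z=(I+tA)^{-1}=\int_0^\infty e^{-s}e^{-stA}\,ds$$

exists and satisfies $\|Z\|\le B$. Since $f=Zf+tZAf$ and $ZA=(I-Z)/t$, we have

$$f=Z(f-Az)+tZAf+\frac1t(I-Z)z.$$

Taking norms gives (7). ∎
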